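# A Short Proof of Learnability for Privacy-Preserving Collaborative Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article revisits the learnability theorem of Chen *et al.* for PPCL, a locally private algorithm by which $N$ agents seek the best of $K$ arms. The theorem asserts that the agents eventually settle on the best arm with probability at least $1-(1-\mu/2)^{N/(2K)}$, where $\mu$ is a lower bound on the quality gap. Its published proof treats every popularity estimate as accurate. Under that premise, we prove the same bound for every $N$ from a single one-step inequality. Without the premise, the statement is false, because privacy noise eventually breaks the consensus. The same short proof covers this case too: above an explicit population size, the actual algorithm reaches consensus on the best arm with the stated probability and keeps it for an exponentially long time. Two counterexamples show that these qualifications cannot be dropped.**

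***Index Terms*—Collaborative learning, local differential privacy (LDP), multiarmed bandits (MAB), supermartingale.**

## I. Introduction

Devices in an Internet-of-Things network may have too little memory to store reward histories. They can compensate by imitating one another, but doing so exposes their preferences. Chen *et al.* [1] proposed the privacy-preserving collaborative learning algorithm (PPCL) to resolve this conflict. Their main result [1, Th. 1] concerns the event $E^N$ that, from some time on, all agents prefer the best arm. It states that

$$\mathbb P(E^N)\ \ge\ 1-\Big(1-\frac{\mu}{2}\Big)^{N/(2K)}, \tag{1}$$

and hence that $\mathbb P(E^N)\to1$ as $N\to\infty$.

This statement needs a correction. Lemma 2 of [1] shows that one popularity estimate is accurate with high probability. The rest of the proof uses that accuracy at every update, without accounting for failures. Over an infinite horizon failures do occur, and in fact $\mathbb P(E^N)=0$ whenever the second-best arm has positive quality. **Thus (1) cannot be proved literally for PPCL.** We prove it in the following two forms, with the right-hand side unchanged.

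1. If every estimate is accurate, as the proof in [1] assumes, then (1) holds for every $N$.
2. For PPCL with its actual noise and $N\ge N_0(K,\mu,\varepsilon)$, the same bound holds for the event that the first consensus is on the best arm. That consensus lasts exponentially long. The bound is false without a condition on $N$.

The proof in [1] passes through generator matrices, two nested jump processes, a case analysis of the relative estimation error, a coupling with a biased walk, and a separate argument near consensus. We replace these steps with one inequality for a single clock tick. It rests on the identity

$$x(1-y)-(1-x)y=x-y .$$

When $x$ is the popularity of the best arm and $y$ is its estimate, the two products govern departures from that arm and arrivals at it. They differ by exactly the estimation error, and the threshold in PPCL forbids departures when the products are too small to absorb that error.

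*Organization:* Section II reviews earlier work. Sections III and IV describe the model and the algorithm. Section V contains the whole proof. Section VI gives the counterexamples, which the proof does not use, and Section VII concludes.

## II. Related Work

Su *et al.* [2] proved learnability for memory-bounded agents without privacy, by comparing the number of supporters of the best arm with a biased random walk. Chen *et al.* [1] adapted this method to reports perturbed by randomized response [3]. Theirs is the only earlier argument for (1) that we know. Tao *et al.* [4] studied a related private dynamics on general networks and bounded its regret over a finite horizon.

We keep from [1] and [2] the idea of following only the best arm. Our concentration estimate is a shortened form of the argument for [1, Lemma 2], and the privacy proof is the standard one, also given in [1]. The exponential martingale is de Moivre's classical device for the gambler's ruin problem. Such ruin arguments are standard for Moran processes [5] and biased voter models [6]. What this article adds is the one-step inequality of Lemma 2, the corrected statement, and the counterexamples.

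## III. Problem Definitions and Model

There are $K\ge2$ arms. A pull of arm $k$ gives an independent Bernoulli reward with mean $\varphi_k$, where

$$1\ge\varphi_1>\varphi_2\ge\dots\ge\varphi_K\ge0,\qquad 0<\mu\le\varphi_1-\varphi_2 .$$

In particular, $\mu\le 1$ and $\varphi_2\le(1-\mu)\varphi_1$.

Each of $N$ agents prefers one arm and acts at the ticks of its own independent Poisson clock of rate $\lambda$. We number the ticks of all clocks in order of occurrence. At each tick, the acting agent is uniformly distributed and independent of the past.

Let $W_n$ be the number of agents preferring arm 1 after $n$ ticks. A *consensus* is a state in which all agents prefer the same arm. We consider two events:

$$E^N=\{W_n=N\text{ for all large }n\},$$

$$A^N=\{W_n\text{ reaches }N\text{ before taking a value}\le 3N/(5K)\}.$$

On $A^N$, the first consensus is on the best arm. Table I lists the remaining notation.

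TABLE I. Frequent Notations

| Notation | Description |
|---|---|
| $F_k$ | Current fraction of agents preferring arm $k$ |
| $\widehat F_k$ | The acting agent's estimate of $F_k$ |
| $\varepsilon>0$ | Privacy parameter |
| $p=1/(e^{\varepsilon/2}+1)$ | Probability of flipping a reported bit |
| $h=1-2p=\tanh(\varepsilon/4)$ | Debiasing factor |
| $\alpha=1-1/(2K)$ | Update threshold |
| $\delta=\mu/(10K)$ | Tolerated estimation error |
| $\rho=1-5\mu/8$ | Base of the supermartingale |

*Definition 1 (LDP):* A mechanism is $\varepsilon$-LDP if changing its input multiplies the probability of any set of outputs by at most $e^\varepsilon$.

## IV. Collaborative Learning

We recall PPCL from [1]. Agent $i$ starts with arm $((i-1)\bmod K)+1$, so $W_0\ge N/K$. At each tick, the acting agent performs three steps.

1) *Collection:* Every agent encodes its preference as a unit vector in $\{0,1\}^K$, flips each bit independently with probability $p$, and reports the result. Let $H$ be the average of the $N$ reports.

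2) *Estimation:* The acting agent computes $Z_k=(H_k-p)/h$ and clips it to $[0,1]$ to obtain $\widetilde F_k$. It sets $\widehat F_k=\widetilde F_k/S$, where $S=\sum_j\widetilde F_j$. If $S=0$, a case left open in [1], we take $\widehat F$ to be uniform.

3) *Update:* If the estimated popularity of its own arm is at least $\alpha$, the agent does nothing. Otherwise, it draws an arm from the distribution $\widehat F$, pulls it, and adopts it if the reward is 1.

Our analysis of Step 3 uses only the following property of the probability vectors $\widehat F$.

*Definition 2:* The estimates are *$\eta$-reliable* if at every tick, conditionally on the past and on the identity of the acting agent,

$$\mathbb P\big(\widehat F_1<F_1-\delta\big)\le\eta .$$

The accuracy that the proof in [1] takes to hold at every update is

$$|\widehat F_1-F_1|\le\delta_0:=\frac{\mu(1-\alpha)}{2K(2-\mu)+\mu}. \tag{2}$$

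The denominator is at least $2K+1\ge5$, so $\delta_0\le\delta$. Estimates that always satisfy (2) are therefore $0$-reliable.

## V. Theoretical Analysis

### A. Learnability

We use Hoeffding's inequality [7]: an average of $N$ independent variables, each confined to an interval of length $L$, deviates from its mean by more than $s$ with probability at most $2e^{-2Ns^2/L^2}$.

*Lemma 1:* In PPCL, conditionally on the past and on the acting agent, for every $a>0$,

$$\mathbb P\big(|\widehat F_1-F_1|>a\big)\le 2K\exp\!\Big(-\frac{2Nh^2a^2}{(K+1)^2}\Big).$$

In particular, the estimates are $2Ke^{-cN}$-reliable, where $c=2h^2\delta^2/(K+1)^2$.

*Proof:* Put $s=a/(K+1)$. Each $Z_k$ has mean $F_k$ and is an average of $N$ independent variables with range $1/h$. Hence, except with the stated probability, $|Z_k-F_k|\le s$ for all $k$. Clipping does not increase these errors, so $|S-1|\le Ks$. Since $\widetilde F_1=S\widehat F_1$,

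$$|\widehat F_1-F_1|\le\widehat F_1|1-S|+|\widetilde F_1-F_1|\le(K+1)s=a.\qquad\blacksquare$$

The next lemma is the core of the proof.

*Lemma 2:* Let the estimates be $\eta$-reliable with $\eta\le\mu/(400KN)$. Suppose that $3N/(5K)<W_n<N$. Let $b$ and $d$ be the conditional probabilities, given the past, that the next tick raises and lowers $W_n$, respectively. Then

$$b\ge\frac{\varphi_1}{4KN}\qquad\text{and}\qquad d\le\rho b .$$

*Proof:* Put $x=W_n/N$, $y=x-\delta$, and $u=(1-x)y$. Then

$$y>\frac1{2K}=1-\alpha,\qquad u\ge\frac1{2KN},\qquad x(1-y)=u+\delta .$$

If $\widehat F_1\ge y$, every other arm has an estimate below $\alpha$. An acting agent on another arm then adopts arm 1 with probability at least $y\varphi_1$. Therefore

$$b\ge(1-\eta)\varphi_1u\ge\varphi_1(u-\eta), \tag{3}$$

which gives the first claim.

If $\widehat F_1\ge y$, an acting agent on arm 1 leaves it with probability at most $(1-y)\varphi_2$, and cannot leave at all when $y\ge\alpha$. Therefore

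$$d\le\varphi_2\big[(u+\delta)\mathbf 1_{\{y<\alpha\}}+\eta\big].$$

When $y<\alpha$, we have $u+\delta\ge y(1-y)\ge\alpha(1-\alpha)\ge3/(8K)$. Thus $u\ge11/(40K)$, that is, $\delta\le4\mu u/11$. Using $\varphi_2\le(1-\mu)\varphi_1$, we obtain for all $y$

$$d\le\varphi_1\Big[\Big(1-\frac{7\mu}{11}\Big)u+\eta\Big]. \tag{4}$$

Since $7/11-5/8=1/88$, inequalities (3) and (4) give

$$\rho b-d\ \ge\ \varphi_1\Big(\frac{\mu u}{88}-2\eta\Big)\ \ge\ \frac{\varphi_1\mu}{KN}\Big(\frac1{176}-\frac1{200}\Big)>0.\qquad\blacksquare$$

The learnability theorem now follows.

*Theorem 1:* If the estimates are $\eta$-reliable with $\eta\le\mu/(400KN)$, then

$$\mathbb P(A^N)\ \ge\ 1-\Big(1-\frac\mu2\Big)^{N/(2K)}. \tag{5}$$

Once reached, consensus on arm 1 survives the next $m$ ticks with probability at least $(1-\eta)^m$. In particular:

(a) If the estimates always satisfy (2), then (1) holds for every $N$, and $\mathbb P(E^N)\to1$.

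(b) For PPCL with its actual noise, (5) and the survival bound hold with $\eta=2Ke^{-cN}$ whenever

$$N\ge N_0:=\frac2c\ln\frac{800K^2}{c\mu}.$$

Hence $\mathbb P(A^N)\to1$ for fixed $K$, $\mu$, and $\varepsilon$.

*Proof:* Let $\tau$ be the first $n$ with $W_n=N$ or $W_n\le3N/(5K)$. By Lemma 2, at any time before $\tau$, the chance of stopping within $N$ more ticks is at least $(\varphi_1/(4KN))^N$. So $\tau$ is almost surely finite. Before $\tau$, Lemma 2 also gives

$$\mathbb E\big[\rho^{W_{n+1}}-\rho^{W_n}\,\big|\,\text{past}\big]=\rho^{W_n-1}(1-\rho)(d-\rho b)\le0 .$$

Thus $\mathbb E\rho^{W_{\min(n,\tau)}}\le\rho^{W_0}$ for all $n$. By bounded convergence,

$$\big(1-\mathbb P(A^N)\big)\,\rho^{3N/(5K)}\le\mathbb E\rho^{W_\tau}\le\rho^{N/K}.$$

So $1-\mathbb P(A^N)\le(\rho^{4/5})^{N/(2K)}$. Bernoulli's inequality gives $\rho^{4/5}\le1-\mu/2$, which proves (5).

When $W_n=N$, we have $\widehat F_1\ge1-\delta>\alpha$ with probability at least $1-\eta$, and then the acting agent stays. This proves the survival bound.

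For (a), take $\eta=0$. The consensus then lasts forever, so $A^N$ implies $E^N$ almost surely. For (b), apply Lemma 1. Since $cN\le e^{cN/2}$, every $N\ge N_0$ satisfies

$$N\cdot2Ke^{-cN}\le\frac{2K}{c}\,e^{-cN/2}\le\frac{\mu}{400K}.\qquad\blacksquare$$

*Remark:* The single-estimate guarantee in [1, Lemma 2] is $1-2Ke^{-2R^2N}$, with $R=h\delta_0/(2K+1)$. Since $2R^2\le c$, it is vacuous unless $N>\ln(2K)/c$. The size $N_0$ exceeds this by only a logarithmic factor.

### B. Privacy Preserving

The privacy guarantee of [1] needs no correction. We include it for completeness.

*Theorem 2:* Each report in PPCL is $\varepsilon$-LDP.

*Proof:* Two unit vectors differ in at most two coordinates, and the coordinates are perturbed independently. The probabilities of any output under the two inputs therefore have ratio at most $((1-p)/p)^2=e^\varepsilon$. Summing over a set of outputs finishes the proof. ∎

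## VI. Counterexamples

Theorem 1(b) differs from the literal claim (1) in two ways: it replaces $E^N$ with $A^N$, and it requires $N$ to be large. We first show that $E^N$ must be replaced.

*Proposition 1:* For PPCL with $\varphi_2>0$, we have $\mathbb P(E^N)=0$ for every $N$ and $\varepsilon$.

*Proof:* At any tick, with probability at least $p^{NK}$, every report equals the unit vector of arm 2. Then $\widehat F_2=1$, and an acting agent on arm 1 moves to arm 2 with probability $\varphi_2$. Hence, for each $n$,

$$\mathbb P(W_n=\dots=W_{n+m}=N)\le(1-\varphi_2p^{NK})^m\to0\quad(m\to\infty).$$

So $E^N$ is a countable union of null events. ∎

One might try to rescue (1) for all $N$ by stopping the process at its first consensus. This also fails, because normalization biases the estimate slightly toward the majority.

*Proposition 2:* Let $K=2$, $\mu=8/N$, $\varphi_1=1$, and $\varphi_2=1-\mu$. There is a fixed $\varepsilon>0$ such that, for all large even $N$, the first consensus of PPCL is on arm 2 with probability greater than $2/5$. In contrast, $(1-\mu/2)^{N/(2K)}\le1/e<2/5$.

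*Proof:* Fix $\varepsilon$, on which implied constants may depend, and put $v=p(1-p)/h^2$. Let $q(x)=\mathbb E[\widehat F_1\mathbf 1_{\{\widehat F_1>1/4\}}]$ when $F_1=x$. By the symmetry of the estimator, $W_n$ is a birth–death chain. From $Nx$, it moves up with probability $(1-x)q(x)$ and down with probability $(1-\mu)xq(1-x)$. Define

$$\gamma(x)=\frac{x\,q(1-x)}{(1-x)\,q(x)},\qquad w_{N/2}=1,\qquad \frac{w_i}{w_{i-1}}=\gamma(i/N)\quad(0<i<N).$$

Since $\gamma(1-x)=1/\gamma(x)$, we have $w_i=w_{N-1-i}$. The function $j\mapsto\sum_{i<j}(1-\mu)^iw_i$ is harmonic for the chain on $0<j<N$. Hence the probability of reaching $0$ before $N$ from $N/2$ is

$$P_N=\frac{\sum_{i=N/2}^{N-1}(1-\mu)^iw_i}{\sum_{i=0}^{N-1}(1-\mu)^iw_i}. \tag{6}$$

We now find the limit of the weights. The errors $\xi_k=Z_k-F_k$ are independent and centered, with variance $v/N$. Hoeffding's inequality gives $\mathbb E|\xi_k|^3=O(N^{-3/2})$. Uniformly for $x\in[1/2,4/5]$,

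$$\widehat F_1=x+\big((1-x)\xi_1-x\xi_2\big)(1-\xi_1-\xi_2)+O\big(|\xi_1|^3+|\xi_2|^3\big).$$

Indeed, if both $|\xi_k|\le1/10$, no clipping occurs, and this is the expansion of $(x+\xi_1)/(1+\xi_1+\xi_2)$. Otherwise, the error term dominates all other terms. Taking expectations,

$$\mathbb E\widehat F_1=x+\frac{(2x-1)v}{N}+O(N^{-3/2}).$$

On this interval, Lemma 1 shows that $q(x)$ differs from $\mathbb E\widehat F_1$ by an exponentially small amount. Also $q(1-x)\le1-\mathbb E\widehat F_1$, with an exponentially small difference on compact subsets of $[1/2,3/4)$. Consequently,

$$\ln\gamma(x)\le-\frac{(2x-1)v}{Nx(1-x)}+O(N^{-3/2})\qquad\text{on }[1/2,4/5],$$

with equality, uniformly, on those compact subsets. For fixed $a>0$ and $3/4+a\le x\le1-1/N$, Lemma 1 makes $q(1-x)$ exponentially small and keeps $q(x)$ bounded away from zero. So $\gamma(x)\to0$ uniformly there.

Summing the logarithms and using symmetry, we find that the $w_i$ are uniformly bounded and that

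$$w_{\lfloor Nx\rfloor}\to\begin{cases}(4x(1-x))^v,&|x-1/2|<1/4,\\ 0,&1/4<|x-1/2|<1/2.\end{cases}$$

Bounded convergence in (6) yields

$$P_N\to\frac{\int_{1/2}^{3/4}(4x(1-x))^ve^{-8x}\,dx}{\int_{1/4}^{3/4}(4x(1-x))^ve^{-8x}\,dx}.$$

As $\varepsilon\to0$, we have $v\to\infty$. The symmetric weight $(4x(1-x))^v$ then concentrates at $1/2$, so the ratio tends to $1/2$. Any sufficiently small fixed $\varepsilon$ proves the claim. ∎

## VII. Conclusion

One inequality for a single clock tick makes $\rho^{W_n}$ a supermartingale up to the exit time, and this gives the learnability bound of Chen *et al.* for every population size under the accuracy premise of their proof. With the actual privacy noise, their statement is false. For $N\ge N_0$, the same argument proves the same bound for reaching an exponentially long consensus on the best arm. Some condition on $N$ is necessary, and its optimal dependence on $K$, $\mu$, and $\varepsilon$ remains to be determined.
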